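# A Computable Finite Test for Recurrent Sum-Aggregation Graph Neural Networks with Pfaffian Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent graph neural network (GNN) runs for unboundedly many rounds on graphs of unbounded size. We show that a computable finite part of this behaviour determines all of it, under two assumptions. The network aggregates by sums, possibly with the degree normalisation of graph convolutional networks, and it is built from arithmetic gates and Pfaffian activations such as sigmoid, tanh, softplus and GELU. From two such architectures one can compute a number $N$ such that, for all real weights, the following holds: if the outputs agree exactly up to round $N$ on graphs with at most $N$ nodes and integer labels between $1$ and $N$, then they agree in all rounds on all real-labelled graphs. For rational weights, round-by-round equivalence is therefore decidable without activations. It is also decidable with exp, sigmoid, tanh and softplus if Schanuel's conjecture holds. The proof rests on an analogue of Hilbert's basis theorem for equations containing an aggregation operator. Equivalence becomes undecidable with ReLU gates, with general constant-depth circuits as aggregators, or on graphs of degree at most two.

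## 1 Introduction

A graph neural network repeatedly updates a vector of real numbers at each node of a graph, using the vectors at the neighbouring nodes. For a fixed number of layers, its power has been described through logic (Barceló et al. 2020), threshold circuits (Grohe 2023) and arithmetic circuits (Barlag et al. 2024). Recurrent GNNs drop the bound on the number of layers (Pflueger, Tena Cucala and Kostylev 2024). With ReLU and knowledge of the graph size, they can run every message-passing algorithm on discrete labels (Rosenbluth and Grohe 2025).

Barlag et al. (2026) translate recurrent GNNs into families of *recurrent arithmetic circuits*, so that results about circuits can be brought to bear on networks. Their basic model has a distinctive feature: sign tests occur only in the halting condition, while the iterated update does not branch.

For a single recurrent circuit, this has a classical consequence. If the update is polynomial, Hilbert's basis theorem yields a computable number of iterations after which an output that has always been zero stays zero. A GNN, however, corresponds to infinitely many circuits with ever more memory gates, and the number of iterations grows with the graph. We ask whether one computable bound can serve the network as a whole. This is the question whether exact agreement on small graphs and short runs certifies agreement on all graphs and all runs.

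**Our contributions.** We answer positively for networks with sum aggregation, optional degree normalisation and Pfaffian activations (Theorem 2). The bound depends only on the architectures, holds for all real weights, and needs no unproved hypothesis. The class includes gated graph neural networks (Li et al. 2016) and recurrent graph convolutional networks (Kipf and Welling 2017) with these activations. Round-by-round equivalence thereby reduces to testing finitely many explicit constants for zero.

The main step is a basis theorem for message passing (Theorem 1). We replace all graphs by one field with a linear operator that behaves like aggregation at a generic node. In such a field, every system of equations in finitely many unknowns is equivalent to a finite subsystem, although the equations may nest the operator arbitrarily deeply.

The result fails for the general circuit aggregators of Barlag et al., for ReLU, and for some analytic activations (Theorem 3). It also fails on graphs of degree at most two. Thus, for activation-free networks, equivalence is decidable on all graphs and undecidable on paths and cycles.

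**Comparison to previous work.** Decision procedures for GNNs have mainly concerned a fixed number of layers (Sälzer and Lange 2023; Benedikt et al. 2024). Wittig et al. (2026) give conditions under which training on small instances yields approximate extrapolation. Chen, Ma and Li (2025) relate computable length generalisation to decidable equivalence for models on words. We know of no earlier computable test for recurrent GNNs with unbounded real features, degrees and running time. Computability is the issue: without activations, the mere existence of a finite test follows from Hilbert's theorem in the space of weights, even on graphs of degree two.

Deciding equivalence through a finiteness theorem for equations is an established method (Culik and Karhumäki 1983; Benedikt et al. 2017; Seidl, Maneth and Kemper 2018; Clemente 2026). For analytic equations without aggregation, finiteness theorems are due to Tougeron (1991), and our Lemma 1 is a standard argument of the kind used by Wilkie (1996). Our rank count is modelled on the inequality of Ax (1971) and the predimensions of Hrushovski (1993). The new part is the treatment of aggregation. Theorem 3 adapts the undecidability of emptiness for distributed automata (Kuusisto and Reiter 2020).

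**Organisation.** Section 2 introduces the circuits and Section 3 the networks. Section 4 gives an overview and then the results, with proof sketches. Complete proofs are in the appendix.

## 2 Arithmetic Circuits with Pfaffian Gates

We write $[n]=\{1,\dots,n\}$.

**Definition 1.** A *Pfaffian chain* is a list $\sigma_1,\dots,\sigma_\ell$ of analytic functions $\mathbb R\to\mathbb R$ such that
$$\sigma_i'(z)=P_i(z,\sigma_1(z),\dots,\sigma_i(z))$$
for polynomials $P_i$ with rational coefficients.

We fix one chain, which may be empty.

**Definition 2.** A *circuit* is an arithmetic circuit with gates $+$, $\times$, $\sigma_1,\dots,\sigma_\ell$ and rational constants. A circuit *with parameters in $P$* is obtained by fixing some inputs to elements of $P$.

Circuits have no sign gates. Their partial derivatives are again circuits.

**Example 1.** One chain contains exp, sigmoid, tanh, softplus, the Gaussian $e^{-z^2/2}$ and its primitive. SiLU and GELU are circuits with real parameters over this chain.

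Let $L$ be the language of ordered rings with rational constants and symbols for the chain, and let $\mathcal R$ be the real $L$-structure. *Definable* always refers to $L$. We use the following result, which builds on bounds of Khovanskii (1991).

**Fact 1** (Berarducci and Servi 2004). From an $L$-formula $\varphi(z,u)$ one can compute $K$ such that, for all real $u$, the set $\{z:\mathcal R\models\varphi(z,u)\}$ has at most $K$ connected components.

Let $T_0$ consist of the axioms of ordered fields with rational constants, the differential equations of the chain, and the following sentences. For each $\varphi(z,u)$ with a single variable $z$, one sentence says that the sets in Fact 1 are unions of at most $K$ intervals, points included. Then $T_0$ is recursively enumerable and true in $\mathcal R$, and all its models are o-minimal.

We use standard facts about such models (van den Dries 1998). A definable set has finitely many definably connected components, which we call *components*. They are relatively open and definable over the same parameters, uniformly in definable families. Projections do not increase dimension. The implicit function, mean value and extreme value theorems hold for definable functions.

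**Definition 3.** Let $M\models T_0$, let $f=(f_1,\dots,f_e)$ be circuits with parameters and $n$ inputs, and let $\Delta$ be an $e\times e$ minor of their Jacobian, with $\Delta=1$ if $e=0$. Their *regular set* is
$$V=\{p\in M^n:f(p)=0,\ \Delta(p)\neq0\}.$$
For each coordinate $i$ outside the minor, Cramer's rule gives a derivation $D_i=\Delta\partial_i+\sum_j b_{ij}\partial_j$ with $D_if=0$. Here $j$ ranges over the coordinates of the minor and the $b_{ij}$ are circuits. A circuit $g$ is *flat* at $q\in V$ if $g$ and all its iterated derivatives under the $D_i$ vanish at $q$.

A nonempty regular set is a manifold of dimension $n-e$, and the $D_i$ span its tangent spaces.

The *rank* of $q\in M^n$ over $P\subseteq M$ is the dimension of the span of the gradients $\nabla g(q)$, where $g$ ranges over circuits with parameters in $P$ and $g(q)=0$. A point of rank $e$ lies in a regular set of $e$ such circuits.

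**Lemma 1.** *Let $Y$ be a component of a regular set of $e$ circuits with parameters in $P$, and let $q\in Y$.*

*(a) A circuit with parameters vanishes on $Y$ if and only if it is flat at $q$.*

*(b) If $q$ has rank $e$ over $P$, every circuit with parameters in $P$ that vanishes at $q$ vanishes on $Y$.*

*Proof Sketch.* Finitely many iterated derivatives generate all others as an ideal. They satisfy a linear differential system, whose solutions are unique. ∎

## 3 Network Model

### 3.1 Recurrent Graph Neural Networks

A *graph* is finite, simple and undirected, with labels $x_v\in\mathbb R^d$. A *weighted graph* has instead an arbitrary real adjacency matrix $(w_{vu})$ whose row sums exceed $-1$. In both cases we put
$$\eta_v=\Big(1+\sum_u w_{vu}\Big)^{-1/2}.$$
Weighted graphs serve only as a tool in the proofs.

**Definition 4.** *Expressions* are built from variables by circuits and a unary symbol $A$. On a weighted graph, variables denote real functions on the nodes, circuits act at each node separately, and
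$$(A\tau)(v)=\sum_u w_{vu}\,\tau(u).$$

**Definition 5.** An *architecture* consists of tuples of expressions $\iota(\theta,x,\eta)$, $F(\theta,x,\eta,h)$ and $o(\theta,x,\eta,h)$. A *network* is an architecture together with real *weights* $\theta$, shared by all nodes. Its features are
$$h^{(0)}=\iota(\theta,x,\eta),\qquad h^{(t+1)}=F(\theta,x,\eta,h^{(t)}),$$
and its output in round $t$ is $o(\theta,x,\eta,h^{(t)})$.

This is outer recurrence in the terminology of Barlag et al. (2026). Their periodic sequences of layers are obtained by adding a cyclic one-hot clock to $h$.

**Example 2.** A gated graph neural network has $F=\mathrm{GRU}_\theta(h,Ah)$. Graph convolution is $\eta(\eta h+A(\eta h))$. The mean over the closed neighbourhood is $\eta^2(h+Ah)$.

**Definition 6.** Two networks with the same label and output dimensions are *equivalent* if their outputs agree at every node of every graph in every round.

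This holds exactly when they compute the same partial function under every common halting function of the round number and the outputs. We compare rounds because it is undecidable whether a given halting inequality is ever met, even on one node without activations (Positivity 2026).

**Example 3.** Let the update be $(h_1,h_2)\mapsto(h_1,Ah_2)$, with output $h_1h_2$. On a path with $n$ nodes, start from the indicator functions of the two ends. The output is zero until round $n-1$, when it becomes nonzero. So no bound on the number of rounds works for each run separately. A proof must use agreement on different graphs together.

### 3.2 Aggregation Fields

At a node with many different neighbours, the sums of linearly independent messages can be varied independently. We turn this observation into an axiom.

**Definition 7.** An *aggregation field* is a model $M$ of $T_0$ with a subset $C$ and a map $A\colon M\to M$ such that:

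1. $C$ is an elementary $L$-substructure of $M$.
2. $A$ is $C$-linear.
3. If $z_1,\dots,z_r$ are linearly independent over $C$, then $(Az_1,\dots,Az_r)$ lies in no $C$-definable subset of $M^r$ with empty interior.

Aggregation fields are the models of a recursively enumerable first-order theory $T_1$: conditions 1 and 3 are axiom schemes indexed by $L$-formulas. An expression in $k$ variables defines a function $M^k\to M$.

## 4 Relations Between Finite Tests and Unbounded Computations

### 4.1 Overview of Results

Table 1 lists the results. We first prove the basis theorem, then transfer it to graphs, and finally show where the transfer fails.

| Aggregation | Activations | Graphs | Computable test | Equivalence (rational weights) |
|---|---|---|---|---|
| sum | none | all | ✓ | decidable |
| sum | exp, sigmoid, tanh, softplus | all | ✓ | decidable under Schanuel's conjecture |
| sum | any Pfaffian chain | all | ✓ | reduces to zero tests for constants |
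| sum | none | degree $\le2$ | ✗ | undecidable |
| sum | ReLU, sign or sinc | all | ✗ | undecidable |
| constant-depth circuits | none | all | ✗ | undecidable |

*Table 1: The first three rows are Theorem 2 and Corollary 1. The others are Theorem 3.*

### 4.2 A Basis Theorem for Message Passing

**Theorem 1.** *Let $M$ be an aggregation field, and let $\tau_0,\tau_1,\dots$ be expressions in the variables $s_1,\dots,s_k$. There is an $N$ such that every solution of $\tau_0=\dots=\tau_N=0$ in $M^k$ satisfies $\tau_t=0$ for all $t$.*

*Proof Sketch.* Given $a\in M^k$, successively adjoin the aggregates of independent messages. By condition 3, the resulting tuples satisfy at most $k$ independent equations. At a stage where this number is maximal, we obtain a manifold that accounts for all equations of $a$, however deeply they nest $A$. Finite graphs whose nodes lie on this manifold show that the equations survive when its parameters move. Hence one formula true of $a$ implies all equations of $a$, and compactness finishes the proof. ∎

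### 4.3 Testing Recurrent GNNs on Finitely Many Graphs

One aggregation field captures all identities that hold on graphs.

**Lemma 2.** *There are an aggregation field $M$ with $C=\mathbb R$ and a tuple $(x^*,\eta^*)\in M^{d+1}$ with the following property. An expression $\tau(x,\eta)$ with real parameters vanishes at $(x^*,\eta^*)$ if and only if it vanishes on all weighted graphs.*

A single round can be tested on small graphs.

**Lemma 3.** *From an expression $\tau(\theta,x,\eta)$ one can compute $n$ such that the following holds for all real $\theta$. If $\tau$ vanishes on all graphs with at most $n$ nodes and labels in $[n]^d$, then it vanishes on all weighted graphs.*

Together with Theorem 1, these give our main result.

**Theorem 2.** *From two architectures as in Definition 5, with sum aggregation and gates from a fixed Pfaffian chain, one can compute a number $N$ with the following property. For all real weights, the two networks are equivalent if and only if their outputs agree in rounds $0,\dots,N$ on all graphs with at most $N$ nodes and labels in $[N]^d$.*

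*Proof Sketch.* By Theorem 1 and compactness, $T_1$ proves for some $N$ that agreement up to round $N$ implies agreement in the next round. We find this $N$ by enumerating proofs. Lemma 2 transfers the conclusion to graphs, and Lemma 3 bounds the graphs that are needed. ∎

**Corollary 1.** *Without activations, the following problems are decidable:*

*(a) whether two networks with rational weights are equivalent;*

*(b) whether a network with rational weights is equivalent to some network of a second given architecture.*

*If Schanuel's conjecture holds, both remain decidable with exp, sigmoid, tanh and softplus.*

Any equivalence algorithm also decides whether a circuit without inputs has value zero. Theorem 2 shows that zero tests for circuits at algebraic arguments are all that problem (a) requires.

### 4.4 Necessity of the Restrictions

Let $\operatorname{sinc}(z)=\sin(\pi z)/(\pi z)$, an entire function with $\operatorname{sinc}(0)=1$.

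**Theorem 3.** *For rational weights, equivalence to the constant zero network is undecidable, and no bound as in Theorem 2 is computable, in each of these settings:*

*(a) There are no activations, and only graphs of degree at most two are considered.*

*(b) All graphs are considered, and one of ReLU, sign and sinc is available.*

*(c) All graphs are considered and there are no activations, but expressions may use products over neighbours and the indicator of degree one.*

The operations in (c) are tail-symmetric circuit families of constant depth, so the circuit GNNs of Barlag et al. admit them.

*Proof Sketch.* In each setting a node can test exactly which of finitely many states occur among its neighbours. The nodes at distance $j$ from the leaves then simulate cell $j$ of a one-way cellular automaton. ∎

## 5 Conclusion

For recurrent GNNs with sum aggregation and Pfaffian activations, a computable finite test settles equivalence on all graphs and in all rounds. In particular, a network that fits another exactly on this test extrapolates exactly, in both graph size and running time. General circuit GNNs do not have this property.

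Our bound comes from a proof search, and we give no estimate of its growth. Determining the complexity of equivalence is the natural next problem. The theorem also makes no claim about approximate agreement. We leave open whether it extends to global readouts, attention or higher-order networks.

## AI Declaration

This paper was written by an AI system.

## References

- Ax, J. 1971. On Schanuel's conjectures. *Ann. Math.* 93.
- Barceló, P.; Kostylev, E.; Monet, M.; Pérez, J.; Reutter, J.; and Silva, J. P. 2020. The logical expressiveness of graph neural networks. *ICLR*.
- Barlag, T.; Holzapfel, V.; Strieker, L.; Virtema, J.; and Vollmer, H. 2024. Graph neural networks and arithmetic circuits. *NeurIPS*.
- Barlag, T.; Holzapfel, V.; Strieker, L.; Virtema, J.; and Vollmer, H. 2026. Recurrent graph neural networks and arithmetic circuits. arXiv:2603.05140.
- Benedikt, M.; Duff, T.; Sharad, A.; and Worrell, J. 2017. Polynomial automata: zeroness and applications. *LICS*.
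- Benedikt, M.; Lu, C.-H.; Motik, B.; and Tan, T. 2024. Decidability of graph neural networks via logical characterizations. *ICALP*.
- Berarducci, A., and Servi, T. 2004. An effective version of Wilkie's theorem of the complement and some effective o-minimality results. *Ann. Pure Appl. Logic* 125.
- Chen, T.; Ma, T.; and Li, Z. 2025. Non-asymptotic length generalization. *ICML*.
- Clemente, L. 2026. Commutative algebras of series. arXiv:2601.19809.
- Culik, K., and Karhumäki, J. 1983. Systems of equations over a free monoid and Ehrenfeucht's conjecture. *Discrete Math.* 43.
- van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Grohe, M. 2023. The descriptive complexity of graph neural networks. *LICS*.
- Hrushovski, E. 1993. A new strongly minimal set. *Ann. Pure Appl. Logic* 62.
- Khovanskii, A. 1991. *Fewnomials*. AMS.
- Kipf, T., and Welling, M. 2017. Semi-supervised classification with graph convolutional networks. *ICLR*.
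- Kuusisto, A., and Reiter, F. 2020. Emptiness problems for distributed automata. *Inf. Comput.* 272.
- Li, Y.; Tarlow, D.; Brockschmidt, M.; and Zemel, R. 2016. Gated graph sequence neural networks. *ICLR*.
- Macintyre, A., and Wilkie, A. 1996. On the decidability of the real exponential field. In *Kreiseliana*.
- Pflueger, M.; Tena Cucala, D.; and Kostylev, E. 2024. Recurrent graph neural networks and their connections to bisimulation and logic. *AAAI*.
- Positivity. 2026. Positivity is undecidable for polynomial maps. arXiv:2612.22225.
- Rosenbluth, E., and Grohe, M. 2025. Repetition makes perfect: recurrent graph neural networks match message-passing limit. arXiv:2505.00291.
- Sälzer, M., and Lange, M. 2023. Fundamental limits in formal verification of message-passing neural networks. *ICLR*.
- Seidl, H.; Maneth, S.; and Kemper, G. 2018. Equivalence of deterministic top-down tree-to-string transducers is decidable. *J. ACM* 65.
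- Tougeron, J.-C. 1991. Algèbres analytiques topologiquement noethériennes. Théorie de Khovanskii. *Ann. Inst. Fourier* 41.
- Wilkie, A. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS* 9.
- Wittig, S.; Vasileiou, A.; Nerem, R.; Stoll, T.; Geerts, F.; Wang, Y.; and Morris, C. 2026. Which algorithms can graph neural networks learn? arXiv:2602.13106.

## A Appendix

### A.1 Proofs of Section 2

**Proof of Lemma 1.** (a) Let $V$ be the regular set of $f$. If $g$ vanishes on $Y$, so does each $D_ig$, since $Y$ is open in $V$ and $D_i$ is tangent to $V$. Hence $g$ is flat at $q$.

For the converse, consider the ring of functions on $M^n$ generated over $\mathbb Q$ by the coordinates, the parameters of $f$ and $g$, and all $\sigma_j(u)$ with $j\le\ell$ and $u$ a subcircuit of $f$ or $g$. It is finitely generated, hence Noetherian. By the chain rule it is closed under partial derivatives, hence under the $D_i$.

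The ideal generated by $g$ and its iterated derivatives is therefore generated by finitely many of them, $g_1,\dots,g_\nu$. The set $Z$ of points at which $g$ is flat is their common zero set in $V$. It is definable and closed in $V$.

We show that $Z$ is also open. Near a point of $Z$, the set $V$ is the graph of a definable $C^1$ map over a box. Let $\gamma\colon[0,1]\to V$ start at this point and lift a segment of the box. Put $u=\sum_j(g_j\circ\gamma)^2$. Each $D_ig_j$ lies in the ideal and $\Delta\circ\gamma$ has no zero, so $|u'|\le Ku$ for some positive $K\in M$.

Let $t_0$ be maximal such that $u=0$ on $[0,t_0]$. If $t_0<1$, choose $0<\delta\le\min(1-t_0,1/(2K))$. On $[t_0,t_0+\delta]$ the mean value theorem gives $\max u\le\frac12\max u$, so $u$ vanishes there. This contradicts maximality. Thus $u=0$ and $Z$ is open. If $q\in Z$, it follows that $Y\subseteq Z$.

(b) Let $g$ have parameters in $P$ and vanish at $q$. By the rank assumption, $\nabla g(q)$ lies in the span of the $\nabla f_j(q)$. So $D_ig$ also has parameters in $P$ and vanishes at $q$. By induction $g$ is flat at $q$, and (a) applies. ∎

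### A.2 Proofs of Section 4.2

#### Frames

**Definition 8.** Let $M\models T_0$. A *frame* consists of a nonempty definable set $Y\subseteq M^k\times M^r$, with coordinates $(s,y)$, and circuits $\varphi_1,\dots,\varphi_r$ with parameters, called *messages*. The message $\varphi_j$ reads only $s,y_1,\dots,y_{j-1}$, and the messages are linearly independent as functions $Y\to M$.

A *$Y$-graph* has finitely many nodes $v$, points $p_v\in Y$ and weights $w_{vu}\in M$ such that
$$\sum_u w_{vu}\,\varphi_j(p_u)=y_j(p_v)\qquad\text{for all }v,j.\tag{1}$$

If $M$ is an aggregation field and all parameters of the frame lie in $C$, a *$Y$-point* is a point $p\in Y$ with $A(\varphi_j(p))=y_j(p)$ for all $j$.

An expression $\tau(s)$ is evaluated on $Y$-graphs and at $Y$-points through the $s$-coordinates. It may have parameters, which must lie in $C$ when $Y$-points are concerned.

We eliminate $A$ from $\tau$ as follows. Take an innermost subexpression $Ag$, so that $g$ is a circuit in the current coordinates.

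- If $g=\sum_j\lambda_j\varphi_j$ on $Y$ for constants $\lambda_j$, replace $Ag$ by $\sum_j\lambda_jy_j$. The $\lambda_j$ are unique. If all parameters lie in $C$, so do the $\lambda_j$, because $C$ is an elementary substructure.
- Otherwise pass to the frame $Y\times M$ with the additional message $g$, and replace $Ag$ by the new coordinate. Each $Y$-graph and each $Y$-point extends uniquely to the new frame.

By linearity, both steps preserve the value of $\tau$ on $Y$-graphs and at $Y$-points. If $\tau$ has $m$ occurrences of $A$, we end with a frame $Y\times M^l$, where $l\le m$, and a circuit $\tau^Y$.

**Lemma 4.** *The following are equivalent:*

*(i) $\tau$ vanishes on all $Y$-graphs.*

*(ii) $\tau$ vanishes on all $Y$-graphs with at most $r+m+1$ nodes.*

*(iii) $\tau^Y$ vanishes on $Y\times M^l$.*

*Where $Y$-points are defined, these conditions imply that $\tau$ vanishes at all of them.*

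*Proof.* Only the implication from (ii) to (iii) needs an argument. The messages of the final frame are independent, so there are points $q_1,\dots,q_{r+l}\in Y\times M^l$ for which the matrix $(\varphi_j(q_i))$ is invertible. Let $q_0\in Y\times M^l$ be arbitrary, and take one node for each of $q_0,\dots,q_{r+l}$. For each node we can solve (1) by weights into $q_1,\dots,q_{r+l}$. Forgetting the last $l$ coordinates gives a $Y$-graph on which $\tau$ takes the value $\tau^Y(q_0)$. ∎

#### One Formula Implies All Equations

**Lemma 5.** *Let $M$ be an aggregation field and $a\in M^k$. There is a parameter-free formula $\psi(s)$ in the language of $T_1$, true of $a$, such that for all parameter-free expressions $\tau$ and all $b\in M^k$,*
$$\tau(a)=0\ \text{ and }\ \psi(b)\quad\Longrightarrow\quad\tau(b)=0.$$

*Proof.* **Step 1: choosing a frame.** Consider circuits $\varphi_1,\dots,\varphi_r$ with parameters in $C$, where $\varphi_j$ reads only $s,y_1,\dots,y_{j-1}$. They determine a tuple $p=(a,y_1,\dots,y_r)$ through
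$$y_j=A(\varphi_j(a,y_1,\dots,y_{j-1})).$$
Call the list a *stage* if $\varphi_1(p),\dots,\varphi_r(p)$ are linearly independent over $C$. The empty list is a stage. The rank of a stage is the rank of $p$ over $C$.

If a stage has rank $e$, then $p$ lies in a $C$-definable regular set of dimension $k+r-e$. By condition 3 of Definition 7, the projection of this set to the $y$-coordinates has nonempty interior. Hence $k+r-e\ge r$, that is, $e\le k$.

We can therefore fix a stage of maximal rank $e$. Choose $e$ circuits $f$ with parameters in $C$ whose regular set $V$ contains $p$, and let $Y$ be the component of $V$ containing $p$. It is $C$-definable.

A linear dependence among the $\varphi_j$ on $Y$ could be chosen with coefficients in $C$, by condition 1, and would then hold at $p$. So there is none. Thus $Y$ with these messages is a frame, and $p$ is a $Y$-point.

**Step 2: if $\tau(a)=0$, then $\tau$ vanishes on all $Y$-graphs.** Run the elimination for $\tau$. Let $p^{(i)}$ be the extension of $p$ to the frame $Y\times M^i$. We show by induction that the messages of this frame form a stage. For $i=0$ this holds by choice.

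Suppose it holds for $i$. The circuits $f$ vanish at $p^{(i)}$ with independent gradients, so by maximality the rank is exactly $e$. Their regular set in the enlarged space is $V\times M^i$, which has $Y\times M^i$ as a component. Lemma 1(b) now gives:

$$\text{every circuit with parameters in $C$ that vanishes at $p^{(i)}$ vanishes on $Y\times M^i$.}\tag{2}$$

The next message to be added is not a linear combination of the earlier ones on $Y\times M^i$. By (2), its value at $p^{(i)}$ is not a $C$-linear combination of their values. So the longer list is again a stage.

At the end, $\tau^Y(p^{(l)})=\tau(a)=0$. The claim follows from (2) and Lemma 4.

**Step 3: moving the parameters.** By condition 1, there are points $q_0,\dots,q_r\in Y$ with coordinates in $C$ such that $\Phi=(\varphi_j(q_i))_{i,j\in[r]}$ is invertible. Let $c$ be the finite tuple from $C$ that lists the parameters of $f$ and of the messages, the coordinates of $q_0,\dots,q_r$, and the entries of $\Phi^{-1}$.

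Apply Lemma 1(b) to the point $c$ with $P=\emptyset$. This gives a set $B\ni c$, definable without parameters, such that

$$\text{every parameter-free circuit that vanishes at $c$ vanishes on $B$.}\tag{3}$$

For another tuple $c'$, let $V'$, $\varphi'_j$ and $q'_i$ be obtained by substituting $c'$ for $c$. Call $c'$ *admissible* if $c'\in B$ and the points $q'_0,\dots,q'_r$ lie in one component $Y'$ of $V'$. Components are uniformly definable, so admissibility and membership in $Y'$ are expressed by parameter-free $L$-formulas. The tuple $c$ is admissible. None of these choices depends on $\tau$.

Let $c'$ be admissible. By (3), the matrix listed in $c'$ is inverse to $(\varphi'_j(q'_i))$. Hence $Y'$ with the messages $\varphi'_j$ is a frame.

**Step 4: if $\tau$ vanishes on all $Y$-graphs, it vanishes on all $Y'$-graphs.** Fix $n$. Given $p_1,\dots,p_n\in Y'$ and $w\in M^{n\times n}$, build a $Y'$-graph with one node for each of $p_1,\dots,p_n,q'_1,\dots,q'_r$ and the following weights:

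- The weights among the first $n$ nodes are $w$.
- The weights from the last $r$ nodes to the first $n$ are zero.
- The weights from any node to the last $r$ nodes are the unique ones for which (1) holds.

Since $c'$ lists the inverse matrix, all weights are circuits in $c',p_1,\dots,p_n,w$. The value of $\tau$ at the first node is therefore $G(c',p_1,\dots,p_n,w)$ for a parameter-free circuit $G$ that does not depend on $c'$.

If $(p_1,\dots,p_n,w)$ is already a $Y'$-graph, its nodes receive weight zero towards the added nodes, and the value of $\tau$ is unchanged. So it suffices to show that $G(c',\cdot)$ vanishes on $(Y')^n\times M^{n\times n}$.

By assumption, $G(c,\cdot)$ vanishes on $Y^n\times M^{n\times n}$. This set is a component of the regular set of $f(p_1),\dots,f(p_n)$, with the minor $\prod_i\Delta(p_i)$. By Lemma 1(a), $G(c,\cdot)$ is flat at $(q_0,\dots,q_0,0)$.

As $q_0$ is part of $c$, this flatness is a collection of parameter-free circuit equations in $c$. By (3) they hold for $c'$. So $G(c',\cdot)$ is flat at $(q'_0,\dots,q'_0,0)$, and Lemma 1(a) proves the claim.

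**Step 5: the formula.** Let $\psi(s)$ say that there are an admissible tuple $c'$ from $C$ and a tuple $y$ such that $(s,y)$ is a $Y'$-point. Then $\psi(a)$ holds, with $c'=c$. Suppose $\tau(a)=0$ and $\psi(b)$ holds with witness $c'$. By Steps 2 and 4, $\tau$ vanishes on all $Y'$-graphs. By Lemma 4, $\tau(b)=0$. ∎

**Proof of Theorem 1.** Suppose that for every $N$ some $a_N\in M^k$ satisfies $\tau_0=\dots=\tau_N=0$ but not all of the equations. Let $M^*$ be an ultrapower of $M$ by a nonprincipal ultrafilter on $\mathbb N$, and let $a$ be the class of $(a_N)_N$. By Łoś's theorem, $M^*$ is an aggregation field and $\tau_t(a)=0$ for all $t$.

Take $\psi$ from Lemma 5 for $M^*$ and $a$. By Łoś's theorem again, some $a_N$ satisfies $\psi$ in $M$, and hence in the elementary extension $M^*$. Lemma 5 gives $\tau_t(a_N)=0$ for all $t$, a contradiction. ∎

### A.3 Proofs of Section 4.3

We use the frame
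$$Y_0=\{(x,\eta,y_1):\eta>0,\ \eta^2(1+y_1)=1\},\qquad\varphi_1=1.$$
Over $\mathcal R$, the $Y_0$-graphs are exactly the weighted graphs.

**Proof of Lemma 2.** Call a tuple in an elementary extension of $\mathcal R$ *generic* if it lies in no $\mathbb R$-definable set with empty interior. Surjective real linear maps preserve genericity.

Finitely many definable sets with empty interior cannot cover an open orthant. By compactness and the Löwenheim–Skolem theorem, $\mathcal R$ therefore has an elementary extension $M$ of cardinality $2^{\aleph_0}$ containing a set $I$ of $2^{\aleph_0}$ positive elements such that every tuple of distinct elements of $I$ is generic.

Choose distinct $x^*_1,\dots,x^*_d\in I$ and an $\mathbb R$-basis of $M$ that contains $1$. Map this basis injectively into the rest of $I$, and let $A$ be the linear extension. If $z_1,\dots,z_r$ are linearly independent over $\mathbb R$, then $(x^*,Az_1,\dots,Az_r)$ is the image of a tuple of distinct elements of $I$ under a surjective linear map. Hence

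$$(x^*,Az_1,\dots,Az_r)\text{ is generic.}\tag{4}$$

In particular, $M$ is an aggregation field with $C=\mathbb R$. Since $A1>0$, we may put $\eta^*=(1+A1)^{-1/2}$. Then $(x^*,\eta^*,A1)$ is a $Y_0$-point.

Eliminate $A$ from $\tau$ over $Y_0$. The steps are the same in $\mathcal R$ and in $M$, because the extension is elementary. Let $(x^*,\eta^*,y^*)$ be the extended point. If $\tau$ vanishes on all weighted graphs, Lemma 4 shows that $\tau^{Y_0}$ vanishes identically, so $\tau(x^*,\eta^*)=0$.

For the converse, note that $Y_0\times\mathbb R^i$ is parametrised analytically by $(x,y)$ in the connected open set $\mathbb R^d\times(-1,\infty)\times\mathbb R^i$. A circuit with real parameters that is not identically zero there has a zero set with empty interior. It is thus nonzero wherever $(x,y)$ is generic.

The tuple $(x^*,y^*_1)$ is generic by (4). If $(x^*,y^*_1,\dots,y^*_j)$ is generic, then the independent messages $\varphi_1,\dots,\varphi_{j+1}$ take $\mathbb R$-linearly independent values at it. By (4), $(x^*,y^*_1,\dots,y^*_{j+1})$ is generic too. So $(x^*,y^*)$ is generic, and $\tau(x^*,\eta^*)=0$ forces $\tau^{Y_0}$ to vanish identically. Lemma 4 completes the proof. ∎

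**Proof of Lemma 3.** Let $\tau$ contain $m$ occurrences of $A$. By Lemma 4, it suffices to treat weighted graphs with $m+2$ nodes, padding smaller ones with isolated nodes.

Let $U$ be the complete $(m+2)$-ary tree of depth $m+1$. Give each edge $e$ a downward weight $\alpha_e$ and an upward weight $\beta_e$, and give each node a label. Let $H_\theta(\alpha,\beta,x)$ be the value of $\tau$ at the root. This function is analytic on the convex open set $\Omega$ where all row sums exceed $-1$. It is definable uniformly in $\theta$, by a formula computable from $\tau$.

With $\beta=0$ we obtain the unravelling, to depth $m+1$, of any weighted graph with $m+2$ nodes from any starting node. Unravelling preserves the value of $\tau$. So it suffices to show $H_\theta=0$ on $\Omega$.

By Fact 1, compute $K$ greater than the number of components of the zero set of $H_\theta$ on any axis-parallel line within the positive orthant, for any $\theta$. If $H_\theta$ has $K$ zeros on such a line, it vanishes on an interval, hence on the whole line. Suppose $H_\theta$ vanishes on the grid where all coordinates lie in $[K]$. Freeing one coordinate at a time shows that it vanishes on the positive orthant, and hence on $\Omega$.

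It remains to realise each grid point by a simple graph. For a node $t$ of $U$, take a separate copy $V_t$ of the set of tuples $(i_e)_e$, where $i_e\in[\alpha_e]$ if $t$ lies below the edge $e$, and $i_e\in[\beta_e]$ otherwise. Give these vertices the label of $t$. If $e$ joins $t$ to its child $t'$, join a vertex of $V_t$ to a vertex of $V_{t'}$ when they agree outside coordinate $e$.

Each vertex of $V_t$ then has $\alpha_e$ neighbours in $V_{t'}$, and each vertex of $V_{t'}$ has $\beta_e$ neighbours in $V_t$. By induction, every expression has the same value on $V_t$ as at $t$. The graph has at most $n=|U|\,K^{|U|}$ vertices, and its labels lie in $[n]^d$. ∎

**Proof of Theorem 2.** Run both architectures side by side, and let $o$ be the sum of the squared differences of their outputs. We must test whether $o$ is always zero. Put $s=(\theta,x,\eta,h)$ and $\hat F(s)=(\theta,x,\eta,F(s))$, and define the expressions $\tau_t=o\circ\hat F^t$. Let $S_j$ be the sentence
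$$\forall s\,\big(\tau_0(s)=\dots=\tau_j(s)=0\ \to\ \tau_{j+1}(s)=0\big).$$
Applying $S_j$ to $\hat F(s)$ shows that $S_j$ implies $S_{j+1}$.

If $T_1$ proved no $S_j$, compactness would give an aggregation field in which every $S_j$ fails. This contradicts Theorem 1. Since $T_1$ is recursively enumerable, enumerating proofs finds an $N_0$ with $T_1\vdash S_{N_0}$.

The output in round $t$ is the expression $o_t=\tau_t(\theta,x,\eta,\iota(\theta,x,\eta))$. Let $N$ be the maximum of $N_0$ and the numbers that Lemma 3 gives for $o_0,\dots,o_{N_0}$.

Fix real weights for which the finite test is passed. By Lemma 3, the expressions $o_0,\dots,o_{N_0}$ vanish on all weighted graphs. By Lemma 2, they vanish at $(x^*,\eta^*)$. The field of Lemma 2 satisfies $S_j$ for all $j\ge N_0$, so every $o_t$ vanishes at $(x^*,\eta^*)$. By Lemma 2 again, every $o_t$ vanishes on all graphs. The converse is immediate. ∎

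**Proof of Corollary 1.** Theorem 2 expresses equivalence by finitely many circuit equations in the weights. Their other arguments are integers and numbers $(1+j)^{-1/2}$ with $j\in\mathbb N$. Without activations, both problems thus become sentences about the real field, whose theory is decidable by Tarski's theorem. The four listed activations are definable in the real exponential field, whose theory is decidable under Schanuel's conjecture (Macintyre and Wilkie 1996). ∎

### A.4 Proofs of Section 4.4

**Proof of Theorem 3.** A one-way cellular automaton has finitely many states, a blank state $0$, and a rule $\delta$ with $\delta(0,0)=0$. It starts with a seed state in cell $0$ and blanks elsewhere, and evolves by
$$q(j,t+1)=\delta(q(j-1,t),q(j,t)).$$

It is undecidable whether a state from a given target set ever occurs. Indeed, a Turing machine on the empty tape is a cellular automaton of radius one started from one non-blank cell. One of its steps, followed by a shift to the right, takes two one-way steps. The first stores pairs of adjacent states, with two blanks stored as a blank. The second applies the original rule to two overlapping pairs.

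Given $\delta$, consider this finite-state procedure on a graph:

- Nodes of degree one are *sources*. They start awake with tag $0$ and the seed state, and update by $q\mapsto\delta(0,q)$. All other nodes start asleep.
- A sleeping node that sees an awake neighbour with tag $i$ and state $q'$ wakes with tag $i+1 \bmod 3$ and state $\delta(q',0)$.
- An awake non-source with tag $i$ and state $q$ reads the state $q'$ of its neighbours with tag $i-1\bmod 3$, and moves to $\delta(q',q)$.

Ambiguous cases may be resolved by any fixed rule, since they never arise. By induction on time, a node at distance $j$ from the set of sources wakes at time $j$, has tag $j\bmod3$, and has state $q(j,t)$ for all $t\ge j$. Nodes not connected to a source stay asleep.

Let a node output $1$ in a target state and $0$ otherwise. Every distance occurs in some path, and $q(j,t)$ is blank unless $0\le j\le t$. So the output is always zero exactly when no target state occurs. This holds both over all graphs and over graphs of degree at most two.

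Encode the node states by one-hot vectors. A transition is a Boolean function of a node's state and the set of its neighbours' states, and every Boolean function is a polynomial. It remains to test whether $Ah_q=0$ for each node state $q$, and whether $A1-1=0$.

In (a), these quantities are integers of absolute value at most two, and $(1-z^2)(1-z^2/4)$ is a zero test. In (b), each of $\mathrm{ReLU}(1-z^2)$, $1-\operatorname{sign}(z^2)$ and $\operatorname{sinc}(z)$ is a zero test on all integers. In (c), the first test is the product of $1-h_q(u)$ over the neighbours $u$, and the second is given.

This proves undecidability. The outputs of these networks on any given graph are computable, so a computable bound as in Theorem 2 would decide the problem. ∎
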